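# Chaos and Universality in Nonlocal Thermistor Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large time behaviour of the nonlocal thermistor equation with Newton cooling in dimension $N\ge2$. The conductivity $f$ is a given smooth positive function with $sf'(s)>f(s)$ at some temperature $s$. In this class, only exponentials force bounded solutions to approach steady states in every body. Every other law admits stable periodic solutions and horseshoes, for suitable domains and currents and any prescribed constant heat transfer coefficient. If $f$ is neither an exponential nor a shifted power, then every flow on a closed manifold occurs, up to a small $C^1$ error, on a locally attracting invariant manifold. This covers the Arrhenius law with large activation energy. Finitely many such flows can be selected in one body by arbitrarily small static changes of the heat transfer coefficient. The domains depend on the desired dynamics and consist of chambers joined by thin channels.

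## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with smooth boundary and outward normal $\nu$. We consider nonnegative solutions of

$$
\begin{gathered}
\frac{\partial u}{\partial t}-\Delta u=\frac{\lambda f(u)}{\left(\int_\Omega f(u)\,dx\right)^2}\quad\text{in }\Omega\times(0,\infty),\\
\frac{\partial u}{\partial\nu}=-\beta u\quad\text{on }\partial\Omega\times(0,\infty),\qquad u(0)=u_0 .
\end{gathered}\tag{1.1}
$$

Here $u$ is the temperature above that of the surroundings, $f$ is the electrical conductivity, and $\beta>0$ is the heat transfer coefficient. For $N=2$, problem (1.1) is an exact reduction of the thermistor system

$$
u_t=\Delta u+f(u)|\nabla\varphi|^2,\qquad \nabla\cdot(f(u)\nabla\varphi)=0. \tag{1.2}
$$

Indeed, $u$ and $\varphi=\sqrt\lambda\,x_3/\int_\Omega f(u)\,dx$ solve (1.2) in a cylinder with cross-section $\Omega$ that carries the constant current $\sqrt\lambda$.

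Most of what is known about large times rests on one of two structures. For decreasing $f$ there is a comparison principle, which leads to criteria for stability and thermal runaway (Lacey 1995a,b; Tzanetis 2002; Liu, Liang and Li 2008). For exponential $f$ the problem is variational (see Bebernes and Lacey 1997; Kavallaris and Suzuki 2018). For more general laws, global attractors have been constructed under growth conditions (El Hachimi, Sidi Ammi and Torres 2006; Sidi Ammi et al. 2023), but those results do not describe the dynamics on the attractor.

Sidi Ammi and Torres (2012) take $\beta$ as a control, subject to $m\le\beta\le M$, in order to regulate the operating temperature. Their simulations settle to a steady state. Optimal cooling of stationary thermistors is studied by Hrynkiv and Koshkin (2019). Two questions lie behind such work. Does a thermistor with constant current and constant cooling have to settle? If it does not, how much of its behaviour can be selected through $\beta$?

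We address both questions for smooth positive laws with $sf'(s)>f(s)$ at some $s$. This is the condition of negative differential resistance. In a uniformly heated sample at equilibrium, the squared voltage is proportional to $s/f(s)$ and the squared current to $sf(s)$, so near such an $s$ the voltage falls as the current rises.

Theorem 5.1 shows that, within this class, approach to steady states in all bodies characterizes the exponential law. Theorem 4.1 shows that, apart from exponentials and shifted powers, each fixed law produces all flows on closed manifolds, up to small errors, on attracting invariant manifolds. Only the shape, the current and the static cooling are chosen. In particular, the Arrhenius law with large activation energy allows chaotic attractors, although its customary exponential approximation is a gradient system.

The closest earlier work is that of Fiedler and Poláčik (1990), who prescribed finite jets of centre manifold dynamics for $u_t=u_{xx}+g(x,u)+c(x)\alpha(u)$, with $\alpha$ a weighted average. Poláčik and Šošovička (1996) obtained stable cycles for spatially homogeneous nonlocal equations. For local equations and systems, see Dancer and Poláčik (1999) and Vakulenko (2000). In these works the nonlinearity or the coefficients of the equation are designed for the purpose. In (1.1) the material is homogeneous and its law is given, and the same function supplies both the heating and the feedback. We know of no earlier realization theorem for (1.1).

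Several ingredients are borrowed:

- the reduction of domains with thin channels to ordinary differential equations (Hale and Vegas 1984; Morita and Jimbo 1992);
- weakly coupled units near folds (Hoppensteadt and Izhikevich 1997);
- linear filters with a nonlinear readout and feedback (Boyd and Chua 1985; Maass, Joshi and Sontag 2007).

The main new step is Lemma 4.4. It finds a temperature at which a small chamber responds to the rest of the body without acting back on it, to leading order.

## 2. Outline of the paper and hypotheses

In Section 3 we show that robust dynamics of a planar network of lumped thermistors also occurs in (1.1). In Section 4 we construct networks with prescribed dynamics and prove the realization theorem. Section 5 treats the two exceptional families and characterizes the exponential law. Examples are given in Section 6.

We use the following hypotheses.

**(H1)** $f\in C^\infty([0,\infty))$ and $f>0$.

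**(H2)** The function $E(s)=sf'(s)-f(s)$ is positive for some $s>0$.

**(H3)** $f$ is not of the form $Ae^{as}$ or $A(s+c)^p$.

A *thermistor* is a triple $(\Omega,\beta,\lambda)$, where $\Omega$ is as above, $\beta\in C^\infty(\partial\Omega)$ is positive and independent of time, and $\lambda>0$. It defines a local semiflow on the nonnegative functions in $C(\overline\Omega)$.

Let $\mathcal M$ be a closed manifold, that is, smooth, compact and without boundary. A thermistor *realizes* a $C^1$ vector field $X$ on $\mathcal M$ if there are $c>0$ and a $C^1$ embedding $\iota$ of $\mathcal M$ into the positive functions of $C(\overline\Omega)$ such that:

(i) $\iota(x(ct))$ solves (1.1) for every orbit $x(t)$ of $X$;

(ii) every solution starting sufficiently near $\iota(\mathcal M)$ is global, stays near $\iota(\mathcal M)$, and converges exponentially to one of the solutions in (i).

A compact invariant $C^1$ manifold of a vector field $Y$ in $\mathbb R^n$ is *normally attracting* if the following holds for some $0\le\Lambda<\gamma$. The linearized flow has norm $O(e^{\Lambda|t|})$ on the tangent bundle for all $t$, and norm $O(e^{-\gamma t})$ on the quotient normal bundle for $t\ge0$.

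By a *robust property* of $Y$ we mean either of the following.

- **Property $P(X,\varepsilon)$.** The field $Y$ has a normally attracting manifold $\mathcal S$. A smooth map defined near $\mathcal S$ restricts to a diffeomorphism $\mathcal S\to\mathcal M$. It carries a positive constant multiple of $Y|_{\mathcal S}$ to a field at $C^1$ distance less than $\varepsilon$ from $X$.
- **Having a horseshoe.** The field $Y$ has a compact hyperbolic set on which the flow is a suspension of the full shift on two symbols.

We need three standard results.

**(F1) Persistence.** A robust property survives perturbations that are small in $C^1$ on a compact neighbourhood of the invariant set. The rates $\Lambda,\gamma$ need only be changed arbitrarily little (Fenichel 1971; Hirsch, Pugh and Shub 1977; Katok and Hasselblatt 1995). A normally attracting manifold attracts nearby orbits exponentially, with asymptotic phase.

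**(F2) Fast variables.** Consider
$$x'=g(x,w,\delta),\qquad \tau w'=k(x,w,\delta),$$
with $g,k$ smooth and $\delta$ a finite-dimensional parameter. Suppose that $k(x,w_0(x),0)=0$ and that all eigenvalues of $D_wk(x,w_0(x),0)$ have negative real part. For small $\tau>0$ and $|\delta|$, there is a locally invariant graph over any given compact set. It tends to the graph of $w_0$ in $C^1$ and contracts transversally at a rate of order $1/\tau$ (Fenichel 1979).

Consequently, a robust property of $x'=g(x,w_0(x),0)$ passes to the full system. By (F1) it holds on the graph, and the additional directions contract faster than any tangential rate.

**(F3) Invariant graphs in Banach spaces.** Let $-A$ generate an analytic semigroup with $\|e^{-tA}\|\le C_1e^{-\gamma t}$. Consider
$$\xi'=g(\xi,w),\qquad w'=-Aw+k(\xi,w),\qquad \xi\in\mathbb R^n .$$
Suppose that $Dg,Dk$ are uniformly continuous and $\|Dg\|,\|k\|,\|Dk\|\le C_1$. If $\gamma$ is large in terms of $C_1$, there is an invariant $C^1$ graph $w=\Phi(\xi)$ with $\|\Phi\|_{C^1}\le C/\gamma$. Every solution differs from a solution on the graph by at most $Ce^{-\gamma t/2}\|w(0)-\Phi(\xi(0))\|$. Here $C$ depends only on $C_1$ (Henry 1981, Section 6.1).

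## 3. Existence of thermistors with the dynamics of a network

A *network* is a system

$$
m_i\dot u_i=\sum_jc_{ij}(u_j-u_i)-m_ib_iu_i+\mu\, m_if(u_i),\qquad
\mu=\frac{\lambda}{\big(\sum_jm_jf(u_j)\big)^2}, \tag{3.1}
$$

on $(0,\infty)^n$. The masses $m_i$, the cooling rates $b_i$ and $\lambda$ are positive. The conductances satisfy $c_{ij}=c_{ji}\ge0$ and $c_{ii}=0$. We call the indices *cells*. The network is *planar* if the graph with edges $\{i,j\}$, $c_{ij}>0$, is planar.

**Theorem 3.1.** *Assume (H1), and let $N\ge2$ and $\beta_0>0$. Consider planar networks, numbered $\alpha=1,\dots,r$, that differ only in their cooling rates $b_i^\alpha$. Fix a robust property of each. Then there are thermistors $(\Omega,\beta_\alpha,\lambda')$ in $\mathbb R^N$, with common $\Omega$ and $\lambda'$, such that*
$$\min_i\frac{b_i^\alpha}{b_i^1}\le\frac{\beta_\alpha}{\beta_0}\le\max_i\frac{b_i^\alpha}{b_i^1}$$
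*and the following holds. If the property of network $\alpha$ is $P(X,\varepsilon)$, then thermistor $\alpha$ realizes a field at $C^1$ distance less than $\varepsilon$ from $X$. If it is a horseshoe, then thermistor $\alpha$ has a compact invariant set carrying a suspension of the full two-shift.*

We first construct the domain and then estimate its Robin Laplacian.

### 3.1. Construction of the domain

By (F1) we may add small conductances so that the graph is connected and still planar. Draw it with straight edges (Fáry's theorem) in a plane of $\mathbb R^N$.

Around vertex $i$ place a smooth chamber $\Omega_i$ of volume $m_i$, obtained from a ball by flattening small caps. It has one flat patch perpendicular to each incident edge, and one spare flat patch. After the drawing has been dilated, the closed chambers are disjoint and meet only their incident edges. Let $l_{ij}$ be the length of the part of an edge between two chambers.

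Fix a small $\vartheta>0$. Replace each spare patch by a graph $x_N=\chi(x')\sin(kx_1)$ in local coordinates, where $\chi$ is a small radial bump function. This preserves the volume. The area depends continuously on $k$ and tends to infinity with $k$. We can therefore arrange that
$$\vartheta|\partial\Omega_i|=m_ib_i^1 .$$

For small $h>0$, join the chambers along each edge by a circular cylinder whose cross-section has measure $hc_{ij}l_{ij}$. Its radius $\rho$ is of order $h^{1/(N-1)}$. Smooth each junction by adding a collar
$$\{\rho\le|x'|<2\rho,\ \ 0\le x_N<\rho\,\chi_0(|x'|/\rho)\},$$
where $x_N$ is the distance from the flat wall and $\chi_0$ is a fixed profile decreasing from $1$ to $0$. Call the resulting smooth domain $\Omega^h$.

Let $g_\alpha\in C^\infty(\partial\Omega^h)$ equal $b_i^\alpha/b_i^1$ on the boundary of chamber $i$ and take intermediate values along the channels. In (1.1) use the coefficient $h\vartheta g_\alpha$ and the parameter $h\lambda$. In the time variable $ht$ the equation becomes

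$$
u'+A_hu=F(u):=\frac{\lambda f(u)}{(\int f(u)\,dx)^2}, \tag{3.2}
$$

where $A_h$ is associated with the form
$$a_h(v)=\frac1h\int_{\Omega^h}|\nabla v|^2dx+\vartheta\int_{\partial\Omega^h}g_\alpha v^2ds .$$
There are finitely many values of $\alpha$, so we treat one and drop the index.

### 3.2. A priori estimates and convergence

Let $\bar v_i$ be the mean of $v$ on $\Omega_i$, and put
$$Q(\xi)=\sum_{i<j}c_{ij}(\xi_i-\xi_j)^2+\sum_im_ib_i\xi_i^2 .$$
Constants $C$ may depend on $\vartheta$, but not on $h$.

**Lemma 3.2.** *The following hold as $h\to0$.*

*(a)* $\|v-\sum_i\bar v_i1_{\Omega_i}\|_2^2\le Ch\,(a_h(v)+\|v\|_2^2)$.

*(b)* $\|v\|_q^2\le C(a_h(v)+\|v\|_2^2)$, *where* $q=2N/(N-1)$.

*(c) If $a_h(v_h)$ is bounded and $\bar v_h\to\xi$, then $\liminf a_h(v_h)\ge Q(\xi)$.*

*(d) There are linear maps $T_h:\mathbb R^n\to H^1(\Omega^h)$ such that $\|T_h\xi-\sum_i\xi_i1_{\Omega_i}\|_2\to0$ and*
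$$\limsup a_h(T_h\xi)\le Q(\xi)+C_0\vartheta|\xi|^2 ,$$
*where $C_0$ is independent of $\vartheta$.*

*Proof.* Let $\Sigma$ be the union of the cylinders, the collars, and the pieces $\{|x'|<2\rho,\ -\rho<x_N\le0\}$ of the chambers. Each point of $\Sigma$ is joined to a wall disc $D$ of radius $2\rho$ by a segment in $\Sigma$ parallel to the axis. The trace and Poincaré inequalities in the fixed chambers give
$$\int_Dv^2\le Ch\,\bar v_i^2+C\|\nabla v\|_2^2 .$$
Integrating along the segments, we obtain

$$
\int_\Sigma v^2\le Ch\,(a_h(v)+\|v\|_2^2). \tag{3.3}
$$

Together with the Poincaré inequality in the chambers, this proves (a).

The set $\Sigma$ is a union, with bounded overlap, of pieces of size $\rho$ that are similar to finitely many Lipschitz domains. Summing the scaled Sobolev inequalities on these pieces gives
$$\|v\|_{L^q(\Sigma)}^2\le C\|\nabla v\|_2^2+Ch^{-1/(N-1)}\int_\Sigma v^2 .$$
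Now (3.3) and the Sobolev inequality in the chambers give (b).

For (c), choose $q'>2$ such that the trace maps $H^1(\Omega_i)$ into $L^{q'}(\partial\Omega_i)$. The mean of $v_h$ over the end of a cylinder differs from its mean over the adjacent chamber by $O(h^{1/2-1/q'})$. By the Cauchy–Schwarz inequality, that cylinder therefore contributes at least $c_{ij}(\xi_i-\xi_j)^2+o(1)$ to $a_h(v_h)$. Moreover $v_h\to\xi_i$ in $L^2(\partial\Omega_i)$, so the boundary of chamber $i$ contributes $m_ib_i\xi_i^2+o(1)$.

For (d), let $T_h\xi$ equal $\xi_i$ on chamber $i$ and on the adjacent channels up to distance $\rho$ from the wall. Interpolate affinely along the rest of each cylinder. The gradient term and the chamber boundaries give $Q(\xi)$ in the limit. The area of the channel walls is bounded independently of $\vartheta$, which gives the remaining term. ∎

### 3.3. Proof of Theorem 3.1

By the min–max principle, (d) bounds the first $n$ eigenvalues of $A_h$. By (a), the next eigenvalue is at least $1/(Ch)$ for small $h$. Let $\Pi$ be the spectral projection onto the first $n$ eigenfunctions, and put
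$$\phi_i=\Pi1_{\Omega_i},\qquad \phi_\xi=\sum_i\xi_i\phi_i .$$
The spectral gap and (d) give $\|(1-\Pi)T_h\xi\|_2\to0$, and hence $\|\phi_i-1_{\Omega_i}\|_2\to0$. Since $a_h(\Pi T_h\xi)\le a_h(T_h\xi)$ and $A_h\Pi$ is uniformly bounded, (c) and (d) yield

$$
Q(\xi)\le\liminf a_h(\phi_\xi)\le\limsup a_h(\phi_\xi)\le Q(\xi)+C_0\vartheta|\xi|^2. \tag{3.4}
$$

The semigroup $e^{-tA_h}$ is positive and contracts $L^\infty$. For such semigroups, the Sobolev inequality (b) implies
$$\|e^{-tA_h}\|_{L^2\to L^\infty}\le Ct^{-N/2},\qquad 0<t\le1$$
(Davies 1989, Section 2.4). Hence $\|\Pi\|_{L^2\to L^\infty}\le C$.

It follows that the norm of $e^{-tA_h}(1-\Pi)$ on $L^\infty$ is bounded uniformly in $t$ and $h$. For $t\le1$ it is also at most $Ct^{-N/2}e^{-t/(Ch)}$, which is less than $1/e$ at $t=\sqrt h$ when $h$ is small. Iteration gives

$$
\|e^{-tA_h}(1-\Pi)\|_{L^\infty\to L^\infty}\le Ce^{-t/\sqrt h}. \tag{3.5}
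$$

Let $\mathcal K$ be a compact neighbourhood of the invariant set of the network, as in (F1). Choose $R$, independent of $h$, larger than $1+|\xi|+\|\phi_\xi\|_\infty$ for all $\xi\in\mathcal K$. Replace $f$ by a positive smooth function on $\mathbb R$ that agrees with $f$ on $[0,R]$ and is constant outside a compact interval. Then $F$ and its first two derivatives are bounded on $C(\overline{\Omega^h})$, uniformly in $h$.

Write $u=\phi_\xi+w$ with $\Pi w=0$. By (3.5) and (F3), equation (3.2) has an attracting invariant manifold
$$u_\xi=\phi_\xi+\Phi_h(\xi),\qquad \|\Phi_h\|_{C^1}=O(\sqrt h).$$
The flow on it is given by
$$\sum_j\Big(\int\phi_i\phi_j\,dx\Big)\xi_j'=-a_h(\phi_i,\phi_\xi)+\int F(u_\xi)\phi_i\,dx .$$

The matrix on the left tends to $\operatorname{diag}(m_i)$. For $\xi\in\mathcal K$, the functions $u_\xi$ and $\partial_{\xi_j}u_\xi$ are uniformly bounded. They differ by $o(1)$ in $L^2$ from $\sum_i\xi_i1_{\Omega_i}$ and $1_{\Omega_j}$, respectively. So the last integral tends in $C^1(\mathcal K)$ to the last term of (3.1).

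In view of (3.4), we may take first $\vartheta$ and then $h$ small, and make the reduced field arbitrarily $C^1$-close to (3.1). By (F1) it has the required robust property.

On the resulting compact invariant set we have $u<R$. Its solutions are bounded for all real times, so
$$u(t)=\int_0^\infty e^{-sA_h}F(u(t-s))\,ds>0\quad\text{on }\overline{\Omega^h}.$$
The modification of $f$ therefore has no effect near this set. For property $P(X,\varepsilon)$, condition (ii) of Section 2 follows by combining the tracking estimate in (F3) with the asymptotic phase in (F1).

Finally, dilating space by $l$ and time by $l^2$ replaces $(\beta,\lambda)$ in (1.1) by $(\beta/l,\,l^{2N-2}\lambda)$. The choice $l=h\vartheta/\beta_0$ gives $\beta_\alpha=\beta_0g_\alpha$. ∎

## 4. Realization of arbitrary flows

**Theorem 4.1.** *Assume (H1)–(H3). Let $N\ge2$, $\beta_0>0$ and $\varepsilon>0$, and let $X_1,\dots,X_r$ be $C^1$ vector fields on a closed manifold $\mathcal M$. Then there are one domain $\Omega\subset\mathbb R^N$, one $\lambda>0$, and time-independent coefficients $\beta_1,\dots,\beta_r$ with*
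$$\beta_1\equiv\beta_0,\qquad \|\beta_\alpha-\beta_0\|_\infty<\varepsilon ,$$
*such that $(\Omega,\beta_\alpha,\lambda)$ realizes a field $\widetilde X_\alpha$ with $\|\widetilde X_\alpha-X_\alpha\|_{C^1}<\varepsilon$ for each $\alpha$.*

Sections 4.1 and 4.2 reduce the problem to a model system that does not involve $f$. Sections 4.3 and 4.4 produce that system from a network.

### 4.1. Reduction to a single feedback signal

Put $n=2\dim\mathcal M+1$, $\mathbf 1=(1,\dots,1)\in\mathbb R^n$ and $K=\operatorname{diag}(k_1,\dots,k_n)$.

**Lemma 4.2.** *Given $X$ and $\varepsilon$, there is $\Lambda\ge0$ with the following property. For all distinct $k_i>\Lambda$ there is $H\in C^\infty(\mathbb R^n)$ such that*
$$y'=-Ky+H(y)\mathbf 1$$
*has property $P(X,\varepsilon)$ with tangential rate $\Lambda$.*

*Proof.* After a small perturbation, $X$ is smooth and has finitely many zeros, at each of which $DX$ has simple eigenvalues. Choose $\Lambda$ so that its linearized flow is $O(e^{\Lambda|t|})$.

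*Embedding.* Following Takens (1981), we look for a function $g$ such that
$$\Xi=(g,Xg,\dots,X^{n-1}g)$$
is an embedding. Regard $\mathcal M$ as a submanifold of a Euclidean space, and let $g$ range over the polynomials of degree at most $2n+1$. Their $n$-jets at two distinct points can be prescribed freely.

Suppose $X(x)\ne0$, and use coordinates in which $X=\partial_1$ near $x$. For $x'\ne x$ and $0\ne v\in T_x\mathcal M$, the linear maps
$$g\mapsto\Xi(x)-\Xi(x'),\qquad g\mapsto D\Xi(x)v=(\partial_1^k\partial_vg(x))_{0\le k<n}$$
are onto $\mathbb R^n$. The pairs $(x,x')$ and $(x,v)$ form manifolds of dimension less than $n$. By parametric transversality, for almost every $g$ neither expression ever vanishes.

Almost every $g$ also separates the zeros of $X$. At a zero,
$$D\Xi(x)v=\big(dg(x)\,DX(x)^kv\big)_{0\le k<n}.$$
This is injective in $v$ for almost every $g$, because the eigenvalues are simple. So $\Xi$ is an embedding for some $g$.

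Choose a smooth $H_0$ with $H_0\circ\Xi=X^ng$. The equation
$$\zeta^{(n)}=H_0(\zeta,\dots,\zeta^{(n-1)})$$
leaves $\Xi(\mathcal M)$ invariant and induces $X$ on it.

*Attraction.* We use the Gramian feedback of Cheng (1979). Let $\Psi_t(x)$ be the linearized flow on the quotient normal bundle, and let $b(x)$ be the class of $(0,\dots,0,1)$. For $\gamma>\Lambda$ put
$$G(x)=\int_0^1e^{-2\gamma t}p_tp_t^T\,dt,\qquad p_t=\Psi_t(x)^{-1}b(x(t)).$$
The linearized equation, forced in its last component, is a scalar linear equation of order $n$ with a free right-hand side. It can be steered from zero to any state in unit time. Hence the vectors $p_t$ span the normal space, and the smooth tensor $G$ is positive definite.

Add to $H_0$ a smooth function that vanishes on $\Xi(\mathcal M)$ and has normal differential $-b^TG^{-1}$ there. In a frame along an orbit, the old normal equation $\eta'=A\eta$ becomes $\eta'=(A-bb^TG^{-1})\eta$. Also
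$$G'=AG+GA^T+2\gamma G-bb^T+e^{-2\gamma}p_1p_1^T .$$
It follows that
$$(\eta^TG^{-1}\eta)'\le-2\gamma\,\eta^TG^{-1}\eta ,$$
so the manifold is normally attracting.

*Change of variables.* Let

$$
p(z)=\prod_i(z+k_i),\qquad p_i(z)=\frac{p(z)}{z+k_i}. \tag{4.1}
$$

The $p_i$ form a basis of the polynomials of degree less than $n$. Thus $y_i=p_i(d/dt)\zeta$ is an invertible linear change of variables. We have $y_i'+k_iy_i=p(d/dt)\zeta$, and the right-hand side is a smooth function $H(y)$. ∎

### 4.2. The model system

**Lemma 4.3.** *There are $k_i>0$, $\tau>0$, and finitely many triples $a_j\in(0,\infty)^n$, $\theta_j\in\mathbb R$, $\ell_j\ne0$, such that for each $\alpha=1,\dots,r$ the system*

$$
\begin{aligned}
(y^j)'&=-Ky^j+\omega\mathbf 1,\qquad y^j\in\mathbb R^n,\\
\tau z_j'&=-z_j+z_j^2+a_j\cdot y^j+\alpha\theta_j,\\
\tau\omega'&=-\omega+\textstyle\sum_j\ell_jz_j
\end{aligned}\tag{4.2}
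$$

*has property $P(X_\alpha,\varepsilon)$.*

*Proof.* Apply Lemma 4.2 to each $X_\alpha$ with a common $K$, obtaining functions $H_\alpha$. Let $\mathcal B$ be a closed ball containing all the invariant manifolds in its interior. By polynomial approximation in $y$ and interpolation at $\alpha=0,1,\dots,r$, there is a polynomial in $(y,\alpha)$ that vanishes for $\alpha=0$ and is as close as we wish to $H_\alpha$ in $C^1(\mathcal B)$ for $\alpha=1,\dots,r$.

The function $Z(\sigma)=(1-\sqrt{1-4\sigma})/2$ solves $-Z+Z^2+\sigma=0$. All its derivatives of positive order at $0$ are nonzero. Consider the functions
$$Z(a\cdot y+\alpha\theta),\qquad (a,\theta)\in(0,\eta)^{n+1},$$
where $\eta$ is so small that $|a\cdot y+\alpha\theta|\le1/8$ on $\mathcal B\times[0,r]$.

We argue as in Leshno et al. (1993). The closed span of these functions in $C^1(\mathcal B\times[0,r])$ contains their derivatives with respect to $(a,\theta)$, and the limits of those derivatives as $(a,\theta)\to0$. It therefore contains every nonconstant monomial. By (F1), there is a finite sum for which
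$$y'=-Ky+\mathbf 1\sum_j\ell_jZ(a_j\cdot y+\alpha\theta_j)$$
has property $P(X_\alpha,\varepsilon)$ for every $\alpha$, with tangential rate below $\min k_i$.

Now give each term its own copy of $y$:
$$(y^j)'=-Ky^j+\mathbf 1\sum_l\ell_lZ(a_l\cdot y^l+\alpha\theta_l).$$
The diagonal is invariant, and the differences $y^j-y^l$ decay at rate at least $\min k_i$. So this system has the same property.

It is the reduced system of (4.2) as $\tau\to0$. The Jacobian in the fast variables $(z,\omega)$ is triangular, with diagonal entries $-1+2Z<0$ and $-1$. The lemma follows from (F2). ∎

### 4.3. Construction of a one-way coupling

It is convenient to describe a network through one of its equilibria. Given masses, conductances and reference temperatures $s_i>0$, define

$$
I=\sum_im_if(s_i),\qquad\lambda=I^2,\qquad b_is_i=f(s_i)+\sum_j\frac{c_{ij}}{m_i}(s_j-s_i). \tag{4.3}
$$

We call the data *admissible* if all $b_i>0$. With $v_i=u_i-s_i$ and $\hat\mu=\mu-1$, system (3.1) becomes

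$$
\dot v_i=(Lv)_i+\hat\mu f(s_i+v_i)+\big[f(s_i+v_i)-f(s_i)-f'(s_i)v_i\big], \tag{4.4}
$$

where

$$
(Lv)_i=-d_iv_i+\sum_j\frac{c_{ij}}{m_i}v_j,\qquad
d_i=\frac1{s_i}\Big(\sum_j\frac{c_{ij}}{m_i}s_j-E(s_i)\Big), \tag{4.5}
$$

$$
\hat\mu=(1+J/I)^{-2}-1,\qquad J=\sum_im_i\big(f(s_i+v_i)-f(s_i)\big). \tag{4.6}
$$

The matrix $L$ is symmetric for $\langle v,w\rangle=\sum_im_iv_iw_i$. Write $\mathbf s,\mathbf f,\mathbf f',\mathbf E$ for the vectors with entries $s_i,f(s_i),f'(s_i),E(s_i)$. Then $L\mathbf s=\mathbf E$, and the linearization of (4.4) is
$$\mathcal Av=Lv-\frac2I\langle\mathbf f',v\rangle\mathbf f .$$

When $L$ is invertible, put $V=-L^{-1}\mathbf f$ and $W=-L^{-1}\mathbf f'$. For a distinguished cell $0$, define
$$\kappa(s)=\frac{E(s)}{s_0},\qquad \Gamma_{\rm in}(s)=f(s)+\kappa(s)V_0,\qquad\Gamma_{\rm out}(s)=f'(s)+\kappa(s)W_0 .$$

These quantities have a simple meaning. A light cell at temperature $s$, attached to cell $0$ with conductance $\kappa(s)$ per unit mass, has $d=0$ in (4.5) and so evolves slowly. It feels a neutral mode of the network with strength $\Gamma_{\rm in}(s)$, and acts on that mode with strength $\Gamma_{\rm out}(s)$.

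**Lemma 4.4.** *Assume (H1)–(H3). There are admissible data with three cells $0,1,2$, with $m_0=1$, cell $2$ isolated and $L$ invertible, such that:*

*(a) $\langle\mathbf f',V\rangle=\langle W,\mathbf f\rangle=-I/2$ and $f(s_2)+2f'(s_2)V_2>0$.*

*(b) Zero is an algebraically simple eigenvalue of $\mathcal A$, with right eigenvector $V$ and left eigenvector $W$. The other eigenvalues have negative real part.*

*(c) There are $s_*,s_+,s_->0$ at which $E$, $f''$ and $f(s)+\kappa(s)(s_0-s)$ are positive, and*
$$\Gamma_{\rm out}(s_*)=0,\qquad\Gamma_{\rm in}(s_*)\ne0,\qquad\Gamma_{\rm out}(s_-)<0<\Gamma_{\rm out}(s_+).$$

*Proof.* *Choice of $s_0$ and $s_1$.* Call $s$ *good* if $E(s)>0$ and $f''(s)>0$. Since $E(0)<0$ and $E'=sf''$, good points exist by (H2). Where $f'>0$, put
$$q=f/f',\qquad \Theta=s-q=E/f',\qquad\text{so that}\quad\Theta'=ff''/(f')^2 .$$
Thus $s$ is good exactly when $f'$, $\Theta$ and $\Theta'$ are positive at $s$.

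We claim that there are a good $s_0$ and a point $s_1\in(0,s_0)$ such that

$$
f(s_1)\ne T(s_1)f'(s_1), \tag{4.7}
$$

where $T$ is the tangent line to $q$ at $s_0$.

Suppose not. Then $f=Tf'$ on $[0,s_0]$ for every good $s_0$. As $f>0$, the line $T$ is positive on this interval and equals $q$ there. So all good points have the same tangent $T(s)=a+bs$, with $a>0$ and $b<1$.

Suppose that the maximal interval $[0,\hat s]$ on which $f=Tf'$ were bounded. Then $T>0$ on it, and $\Theta=s-T$ is increasing on it. Hence $\hat s$ and all nearby points would be good, contradicting maximality. Therefore $f/f'=a+bs$ on $[0,\infty)$ with $b\ge0$. This makes $f$ an exponential or a shifted power, contrary to (H3). The claim is proved.

*Proof of (a) and (b).* Fix $\kappa_1>0$ so large that $d_1=(\kappa_1s_0-E(s_1))/s_1>0$. Set $c_{01}=\kappa_1m_1$, where $m_1$ will be small. The matrices $L$ and $\mathcal A$ extend continuously to $m_1=0$.

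An isolated cell at temperature $s$ has $d=-E(s)/s$. Its contribution to $I+2\langle\mathbf f',V\rangle$, per unit mass, is
$$f(s)+\frac{2f'(s)f(s)}{d}=-\frac{f(s)\big(f(s)+sf'(s)\big)}{E(s)} .$$
This is negative at $s_0$ and positive for small $s$. Fix $s_2\in(0,s_0)$ so small that it is positive at $s_2$ and
$$d_2>E(s_0)/s_0+2\max_{[0,s_0]}|f'| .$$

For small $m_1\ge0$, the matrix $L$ is invertible and all $b_i$ are positive. There is a unique $m_2>0$, continuous in $m_1$, with $I+2\langle\mathbf f',V\rangle=0$. By the symmetry of $L$ this gives (a). It also shows that $V$ and $W$ are right and left null vectors of $\mathcal A$.

At $m_1=0$, the matrix $\mathcal A$ is block triangular. Its eigenvalues are $-d_1$, zero, and the trace of the block of cells $0$ and $2$. This trace is
$$E(s_0)/s_0-d_2-\frac2I\langle\mathbf f',\mathbf f\rangle<0 .$$
So (b) holds for small $m_1>0$.

*Proof of (c).* Let $\psi$ solve $-L\psi=(1,0,0)$. Then $\psi_2=0$ and $\psi_1=\kappa_1\psi_0/d_1$. By symmetry,
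$$V_0=\langle\psi,\mathbf f\rangle,\qquad W_0=\langle\psi,\mathbf f'\rangle,\qquad -s_0=\langle\psi,\mathbf E\rangle .$$
With $\eta=m_1\kappa_1/d_1$, we obtain
$$\bar\Theta:=-\frac{s_0}{W_0}=\frac{E(s_0)+\eta E(s_1)}{f'(s_0)+\eta f'(s_1)},\qquad
\bar q:=\frac{V_0}{W_0}=\frac{f(s_0)+\eta f(s_1)}{f'(s_0)+\eta f'(s_1)} .$$

Near $s_0$ we therefore have
$$\Gamma_{\rm out}(s)=f'(s)\big(1-\Theta(s)/\bar\Theta\big).$$
Since $\Theta'(s_0)>0$ and $\bar\Theta\to\Theta(s_0)$ as $\eta\to0$, this function changes sign at a point $s_*$ close to $s_0$. Choose $s_\pm$ close to $s_*$ on the appropriate sides. The positivity conditions in (c) hold by continuity.

It remains to examine
$$\Gamma_{\rm in}(s_*)=f'(s_*)\big(q(s_*)-\bar q\big).$$
If it vanished, we would have
$$s_*=\bar\Theta+\bar q=s_0+\eta\,(s_1-s_0)\frac{f'(s_1)}{f'(s_0)}+O(\eta^2).$$
Expanding $q$ at $s_0$ would then give
$$0=\bar q-q(s_*)=\eta\,\frac{f(s_1)-T(s_1)f'(s_1)}{f'(s_0)}+O(\eta^2).$$
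For small $\eta>0$ this contradicts (4.7). ∎

### 4.4. Proof of Theorem 4.1

Fix the model system (4.2) and the three cells of Lemma 4.4, which we call the *core*. From now on $L,\mathcal A,I,V,W,\mathbf f,\mathbf f'$ and $\langle\cdot,\cdot\rangle$ refer to this unperturbed core. Put $\Gamma_*=\Gamma_{\rm in}(s_*)$. By Lemma 4.4(b), $\langle W,V\rangle\ne0$.

By Lemma 4.4(a) and (c), we can choose $\hat m\in\mathbb R$, $\sigma_j\in\{s_+,s_-\}$ and $\hat m_j>0$ such that, with $\varrho_j=2/(\tau f''(\sigma_j))>0$,

$$
\frac{\hat m}2\big(f(s_2)+2f'(s_2)V_2\big)=-\frac{\langle W,V\rangle}{\tau},\qquad
\hat m_j\varrho_j\Gamma_{\rm out}(\sigma_j)=\frac{\langle W,V\rangle\,\ell_j}{\tau\Gamma_*}. \tag{4.8}
$$

**The network.** Let $\delta>0$ be small. Replace $m_2$ by $m_2+\delta^3\hat m$. For each $j$, add the following cells.

| Cell | Reference temperature | Mass | Conductance to cell $0$ | Required value of $d$ |
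|---|---|---|---|---|
| $(j,i)$, $1\le i\le n$ | $s_*$ | $\delta^4$ | $\delta^4\kappa_{ji}$ | $\delta^3k_i$ |
| $[j]$ | $\sigma_j$ | $\delta^7\hat m_j$ | $\delta^7\hat m_j\kappa_{[j]}$ | $\delta^3/\tau$ |

Join $[j]$ to $(j,i)$ by the conductance $\delta^9\hat m_j\varrho_ja_{ji}/\tau$, where $a_{ji}$ is the $i$th entry of $a_j$. By (4.5), the last column determines
$$\kappa_{ji}=\kappa(s_*)+O(\delta^3),\qquad\kappa_{[j]}=\kappa(\sigma_j)+O(\delta^2).$$
These numbers are positive for small $\delta$.

Define $\lambda$ and the cooling rates of the enlarged network by (4.3). They are positive for small $\delta$, by Lemma 4.4. To obtain network $\alpha$, subtract $\delta^6\alpha\theta_j\varrho_j/(\tau\sigma_j)$ from each $b_{[j]}$.

Removing cell $0$ leaves a forest, so these networks are planar. They differ only in their cooling rates, whose ratios are $1+O(\delta^6)$.

**Scaling.** Let $v$ denote the three core deviations. Introduce the variables
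$$v=\delta^7\Big(\frac{\omega}{\Gamma_*}V+w\Big),\quad\langle W,w\rangle=0,\qquad
v_{(j,i)}=\delta^4y^j_i,\qquad v_{[j]}=\delta^3\varrho_jz_j .$$
A prime denotes differentiation in the slow time $\delta^3t$. Below, $O(\delta^k)$ stands for $\delta^k$ times a function that is smooth in $(y,z,\omega,w,\delta)$ up to $\delta=0$. The symbol $\operatorname{lin}(w)$ stands for a fixed linear function of $w$.

The total conductance in (4.3) is now $I+\delta^3\hat mf(s_2)+O(\delta^4)$. In (4.6) we have
$$J=\langle\mathbf f',v\rangle+\delta^3\hat mf'(s_2)v_2+J_1+O(\delta^{12}),$$
$$J_1=\delta^8f'(s_*)\sum_{j,i}y^j_i+\delta^{10}\sum_j\hat m_j\varrho_jf'(\sigma_j)z_j .$$
Consequently

$$
-\frac I2\hat\mu=\langle\mathbf f',v\rangle+\delta^3\hat m\Big(f'(s_2)v_2+\frac{f(s_2)}2\hat\mu\Big)+J_1+O(\delta^{11}). \tag{4.9}
$$

In particular, by Lemma 4.4(a),

$$
\hat\mu=\delta^7\big(\omega/\Gamma_*+\operatorname{lin}(w)\big)+O(\delta^8). \tag{4.10}
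$$

**The cells $(j,i)$.** In (4.4), the coupling to $[j]$ and the quadratic term are both $O(\delta^8)$. Thus
$$\delta^7(y^j_i)'=-\delta^7k_iy^j_i+\kappa(s_*)v_0+f(s_*)\hat\mu+O(\delta^8).$$
By (4.10) and the definition of $\Gamma_*$,

$$
(y^j_i)'=-k_iy^j_i+\omega+\operatorname{lin}(w)+O(\delta). \tag{4.11}
$$

**The cells $[j]$.** The terms containing $v_0$ or $\hat\mu$ are $O(\delta^7)$, and $\frac12f''(\sigma_j)\varrho_j^2=\varrho_j/\tau$. The change of $b_{[j]}$ adds $\delta^6\alpha\theta_j\varrho_j/\tau+O(\delta^9)$ to (4.4). Dividing by $\delta^6\varrho_j/\tau$ gives

$$
\tau z_j'=-z_j+z_j^2+a_j\cdot y^j+\alpha\theta_j+O(\delta). \tag{4.12}
$$

**The core.** The new cells change $d_0$ by $O(\delta^4)$. Hence

$$
\dot v=Lv+\hat\mu\,\mathbf f+(J_2,0,0)+O(\delta^{11}), \tag{4.13}
$$

where
$$J_2=\delta^8\sum_{j,i}\kappa_{ji}y^j_i+\delta^{10}\sum_j\hat m_j\varrho_j\kappa_{[j]}z_j .$$

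Pair (4.13) with $W$. Using $LW=-\mathbf f'$, $\langle W,\mathbf f\rangle=-I/2$ and (4.9), we get
$$\frac d{dt}\langle W,v\rangle=\delta^3\hat m\Big(f'(s_2)v_2+\frac{f(s_2)}2\hat\mu\Big)+J_1+W_0J_2+O(\delta^{11}).$$

Since $\Gamma_{\rm out}(s_*)=0$ and $\kappa_{ji}=\kappa(s_*)+O(\delta^3)$, the terms containing $y$ cancel up to $O(\delta^{11})$:
$$J_1+W_0J_2=\delta^{10}\sum_j\hat m_j\varrho_j\Gamma_{\rm out}(\sigma_j)z_j+O(\delta^{11}).$$
On the other hand, $\frac d{dt}\langle W,v\rangle=\delta^{10}\langle W,V\rangle\omega'/\Gamma_*$. Therefore (4.8) and (4.10) give

$$
\tau\omega'=-\omega+\sum_j\ell_jz_j+\operatorname{lin}(w)+O(\delta). \tag{4.14}
$$

Equations (4.9) and (4.13) also give $\dot v=\mathcal Av+O(\delta^8)$. Projecting along $V$ onto $W^\perp$, we obtain

$$
\delta^3w'=\mathcal Aw+O(\delta). \tag{4.15}
$$

**Conclusion.** The eigenvalues of $\mathcal A$ on $W^\perp$ have negative real part. So (F2) applies to (4.11), (4.12), (4.14) and (4.15), with fast variable $w$ and limiting graph $w=0$. The reduced system is exactly (4.2).

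For small $\delta$, network $\alpha$ therefore has property $P(X_\alpha,\varepsilon)$ for every $\alpha$. Theorem 3.1 now gives the required thermistors, with $\beta_1\equiv\beta_0$ and $\beta_\alpha=\beta_0(1+O(\delta^6))$. ∎

**Remark 4.5.** Among nondecreasing laws satisfying (H1), hypothesis (H2) is necessary for Theorem 4.1. If it fails, every thermistor has at most one steady state, so no field with two hyperbolic zeros can be approximately realized.

To see this, let $U_1,U_2$ be steady states with $-\Delta U_i=\mu_if(U_i)$ and $\mu_1\le\mu_2$. Suppose that $\theta=\max U_1/U_2>1$. Since $f(s)/s$ is nonincreasing, $f(U_1)\le\theta f(U_2)$. Then $\theta U_2-U_1$ is nonnegative and superharmonic, satisfies the Robin condition, and vanishes somewhere. By the strong maximum principle and Hopf's lemma, it vanishes identically.

Integrating $\theta\mu_2f(U_2)=\mu_1f(U_1)$ gives $\theta\sqrt{\lambda\mu_2}=\sqrt{\lambda\mu_1}$, a contradiction. So $U_1\le U_2$, which forces $\mu_1=\mu_2$. Exchanging the two states gives $U_1=U_2$.

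## 5. Characterization of the exponential law

**Theorem 5.1.** *Assume (H1) and (H2).*

*(a) If $f(s)=Ae^{as}$, then every bounded solution of every thermistor approaches the set of steady states.*

*(b) If $f$ is not exponential, let $N\ge2$ and $\beta_0>0$. There is a thermistor in $\mathbb R^N$ with $\beta\equiv\beta_0$ that has a nonconstant, exponentially orbitally stable periodic solution. There is also one with $\beta\equiv\beta_0$ that has a compact invariant set of positive topological entropy.*

Part (a) follows from the known variational structure. Under (H3), part (b) follows from Theorem 4.1. Shifted powers need a separate construction, which we give first.

### 5.1. Particular case: a shifted power

**Lemma 5.2.** *Let $f(s)=(1+s)^p$ with $p>1$, and let $a_0,a_1,a_2\in\mathbb R$. Every robust property of*

$$
x'''+a_2x''+a_1x'+a_0x+\tfrac12x^2=0 \tag{5.1}
$$

*holds for some planar network.*

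*Proof.* *Step 1.* Fix distinct $k_1,k_2,k_3>f'(1)$. We first pass from (5.1) to

$$
\dot y=-Ky+\sqrt{\ell_0+\ell\cdot y}\;\mathbf 1,\qquad y\in\mathbb R^3, \tag{5.2}
$$

with $\ell_1,\ell_2,\ell_3\ne0$. For small $\rho>0$ put
$$\pi(z)=\prod_i(z+k_i),\qquad\pi_i(z)=\frac{\pi(z)}{z+k_i},$$
$$D_\rho(z)=z^3+\rho a_2z^2+\rho^2a_1z+\rho^3a_0,\qquad R=\pi-D_\rho .$$
Define $\ell_i$ by $2R=\sum_i\ell_i\pi_i$, and set $\ell_0=1-\sum_i\ell_i/k_i$. Each $\ell_i$ with $1\le i\le3$ is nonzero, because $R(-k_i)=-D_\rho(-k_i)\ne0$.

The affine change of variables $y_i=1/k_i+\pi_i(d/dt)\xi$ turns (5.2) into
$$D_\rho(d/dt)\xi=\sqrt{1+2R(d/dt)\xi}-1-R(d/dt)\xi .$$
Substituting $\xi(t)=\rho^3x(\rho t)/\pi(0)^2$ gives (5.1), up to an error $O(\rho)$ in $C^1$ on compact sets. By (F1), system (5.2) has the property for small $\rho$.

*Step 2.* Put
$$\chi(\eta)=\frac{2p}{p-1}\,\eta^{(p-1)/2}-\eta^p .$$
Then $\chi(1)>0$, $\chi'(1)=0$ and $\chi'<0$ on $(1,\infty)$. Also $\chi''(1)=-2\chi_2$, where $\chi_2=p(p+1)/4$. We pass from (5.2) to

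$$
\dot u_i=\eta^{1-p}f(u_i)+H_i\eta-b_iu_i\quad(i=1,2,3),\qquad
\chi(\eta)=m_4+\sum_{i=1}^3m_if(u_i),\quad\eta>1. \tag{5.3}
$$

For temperatures $s_i>0$ define
$$b_i=k_i+f'(s_i),\qquad H_i=k_is_i+E(s_i),\qquad B_i=H_i-(p-1)f(s_i)=k_is_i-f'(s_i).$$
As a function of $s_i$, the number $H_i$ is strictly increasing and starts from $-1$. At $s_i=1$ we have $H_i>B_i>0$. Just above the zero of $H_i$ we have $H_i>0>B_i$. So we can choose $s_i$ and $\hat m_i>0$ such that
$$H_i>0,\qquad \hat m_if'(s_i)B_i=-\chi_2\ell_i .$$

For small $\delta>0$ set
$$m_i=\delta\hat m_i,\qquad m_4=\chi(1)-\sum_{i=1}^3m_if(s_i)-\chi_2\ell_0\delta^2>0,$$
and write $u_i=s_i+\delta B_iy_i$ and $\eta=1+\delta\zeta$. Then (5.3) reads
$$\dot y_i=-k_iy_i+\zeta+O(\delta),\qquad\zeta^2=\ell_0+\ell\cdot y+O(\delta),\qquad\zeta>0 .$$
By the implicit function theorem and (F1), system (5.3) has the property for small $\delta$. We may also assume $\sum_{i=1}^3m_iH_i<1$.

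*Step 3.* Let $S$ be large and put $\tau=S^{1-p}$. Form a network with cells $0,\dots,4$, using the data of Step 2 and
$$\sqrt\lambda=\frac{2p}{p-1},\quad m_0=S^{-p},\quad m_0b_0=\frac{1-\sum_{i=1}^3m_iH_i}{S},\quad b_4=\frac1\tau .$$
The only nonzero conductances are $c_{0i}=m_iH_i/S$ for $i=1,2,3$, so the network is planar.

Write the temperature of cell $0$ as $S\eta-1$, and that of cell $4$ as $\tau w$. Then (3.1) becomes
$$\dot u_i=\mu f(u_i)+H_i\eta-b_iu_i+O(1/S),$$
$$\tau\dot\eta=\mu\eta^p-\eta+O(1/S),\qquad\tau\dot w=-w+\mu f(\tau w),$$
where
$$\mu=\lambda\Big(\eta^p+m_4f(\tau w)+\sum_{i=1}^3m_if(u_i)\Big)^{-2}.$$

In the limit $S\to\infty$, the fast equations vanish when $w=\mu=\eta^{1-p}$. The second equality is equivalent to $\chi(\eta)=m_4+\sum_{i=1}^3m_if(u_i)$. At such points the fast Jacobian is triangular, with diagonal entries
$$\frac{2\eta\,\chi'(\eta)}{\chi(\eta)+\eta^p}\qquad\text{and}\qquad-1 .$$
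Both are negative for $\eta>1$. The reduced system is (5.3), and (F2) completes the proof. ∎

### 5.2. Proof of Theorem 5.1

Let $f(s)=Ae^{as}$; then $a>0$ by (H2). Along solutions,
$$\frac d{dt}\left[\frac12\int_\Omega|\nabla u|^2dx+\frac12\int_{\partial\Omega}\beta u^2ds+\frac{\lambda}{a\int_\Omega f(u)\,dx}\right]=-\int_\Omega u_t^2\,dx .$$
By parabolic regularity, a bounded orbit is relatively compact in $C^1(\overline\Omega)$ for $t\ge1$. LaSalle's invariance principle gives (a).

If (H3) holds, apply Theorem 4.1 to a rotation of the circle, and to the geodesic flow of a closed hyperbolic surface. A small perturbation of the first field has no zeros. A small $C^1$ perturbation of the second is an Anosov flow orbit equivalent to it, and so has positive entropy. This gives (b).

It remains to treat $f=A(s+c)^p$. Here $c>0$ and $p>1$ by (H1) and (H2). After rescaling $u$ and $\lambda$, we may take $A=c=1$. By Lemma 5.2 and Theorem 3.1, it suffices to find a hyperbolic attracting cycle and a horseshoe in the family (5.1).

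*A stable cycle.* Take $a_1=a_2=1$. At $a_0=1$ the characteristic polynomial at the origin is $D(z)=(z+1)(z^2+1)$. The root $i$ moves with
$$\operatorname{Re}\frac{dz}{da_0}=\operatorname{Re}\frac{-1}{D'(i)}=\frac14>0 .$$
For an oscillation $re^{it}+\bar re^{-it}$, the quadratic term produces the mean value $-|r|^2/D(0)$ and the second harmonic $-r^2e^{2it}/(2D(2i))$. Hence the coefficient of $r|r|^2$ in the Hopf normal form has real part
$$\operatorname{Re}\left[\frac1{D'(i)}\Big(\frac1{D(0)}+\frac1{2D(2i)}\Big)\right]=-\frac9{40}<0 .$$
The bifurcation is supercritical. There is therefore a hyperbolic attracting cycle for $a_0$ slightly larger than $1$.

*A horseshoe.* With $a_2=0$, $a_1=1$ and $a_0=\sqrt2\,c$, equation (5.1) is a translate of the Michelson equation
$$x'''+x'+\tfrac12x^2=c^2 .$$
Wilczak (2006) proved, with computer assistance, that for some $c>0$ this equation has homoclinic orbits to its equilibria $\pm\sqrt2\,c$.

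The eigenvalues at these equilibria are the roots of $z^3+z\pm\sqrt2\,c$. There is one real root $z_0\ne0$, and a nonreal pair with real part $-z_0/2$. By the theorem of Shilnikov (1965), a homoclinic orbit to a saddle-focus in $\mathbb R^3$ is accompanied by horseshoes whenever the complex pair is closer to the imaginary axis than the real eigenvalue. This completes the proof. ∎

## 6. Examples

Consider the Arrhenius law
$$f(s)=\exp\Big(-\frac{T_1}{T_0+s}\Big),$$
with ambient temperature $T_0>0$ and activation temperature $T_1>0$. Here $f/f'=(T_0+s)^2/T_1$, so (H3) holds. Hypothesis (H2) holds exactly when $T_1>4T_0$. This $f$ is increasing, Lipschitz, and bounded above and below by positive constants on $[0,\infty)$. After a suitable extension to negative $s$, it belongs to the class considered by Sidi Ammi and Torres (2012). The law $f(s)=1+s^2$ also satisfies (H1)–(H3).

For either law, with $T_1>4T_0$ in the first case, fix any control bounds $0<m<M$. Let $\mathcal M$ be the unit tangent bundle of a closed hyperbolic surface. Apply Theorem 4.1 with $N=2$, $\beta_0=(m+M)/2$ and small $\varepsilon$ to three fields: the geodesic field, a field with a hyperbolic attracting cycle, and a field with a hyperbolic sink.

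We obtain one planar cross-section, one constant current, and three static controls with values in $[m,M]$. The first control is constant, and under it an open set of initial temperatures is attracted to a transitive Anosov flow. Under the second there is a stable periodic regime. Under the third there is a stable steady state.

All these solutions also solve the three-dimensional system (1.2) in a cylinder, although attraction has been proved only for perturbations independent of $x_3$. The construction gives no information about a prescribed domain, such as a ball. It also leaves open whether Theorem 4.1 extends to shifted powers, for which we have obtained stable cycles and horseshoes but not all flows.
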